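\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\eapp}{\epsilon_{\mathrm{app}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}

\title{Near-Optimal Last-Iterate Complexity of an Annealed Primal-Dual Natural Actor-Critic Algorithm for Constrained Markov Decision Processes with Function Approximation}
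\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study policy optimization in a discounted constrained Markov decision process (CMDP) with a general state space, finitely many actions and $N$ constraints, where both the policy and the value functions are parameterized. Primal-dual methods reach accuracy $\epsilon$ with $\Ot(\epsilon^{-2})$ samples, but only for a mixture of their iterates. For a single policy from a general parameterized class, the best bound known to us is $\Ot(\epsilon^{-4})$, and it requires restarts. We close this gap with an online primal-dual natural actor-critic algorithm in which the dual variable forgets its past at a geometric rate and the actor step size decays at exactly the same rate. We assume Slater's condition, uniform ergodicity, and a smooth, possibly nonlinear, softmax policy class with nondegenerate features. Given a prescribed budget of $T$ transitions from one trajectory, the last iterate then has optimality gap and constraint violation $\Ot(1/\sqrt{T}+\eapp)$ with high probability. Here $\eapp$ is the approximation error of the critic under the worst state distribution that a policy can induce. The dependence on $T$ is optimal up to logarithms, and the dependence on $N$ is logarithmic. The algorithm uses no model, occupancy estimate or entropy regularization. The proof compares the actor with a moving mixture of its own past iterates, which becomes nearly optimal while it collapses onto the current policy.
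\end{abstract}

\section{Introduction}

Safety and resource requirements in sequential decision making are commonly modeled by a constrained Markov decision process (CMDP), in which one cumulative reward is maximized while several cumulative utilities are kept above given thresholds \citep{altman1999}. When the dynamics are unknown, a standard solution method is the primal-dual actor-critic algorithm \citep{borkar2005}. A critic evaluates the current policy, an actor improves the Lagrangian, and a dual variable adjusts the price of each constraint.

\citet{zeng2021} initiated the finite-time analysis of this method in the online setting, where all samples come from a single trajectory. They obtained the rate $\Ot(K^{-1/6})$ after $K$ iterations in tabular problems, and left open both a faster rate and the use of function approximation. Their proof also points to a third question. The violation bound is stated for the iterates, but the argument establishes it for a policy whose occupancy measure is the average of theirs. Violations can cancel in this average, and the algorithm never computes the policy that realizes it.

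This distinction matters, because primal-dual iterates can oscillate around the constraint boundary \citep{moskovitz2023,ding2023}. It is hardest to remove under function approximation. In a tabular problem one can estimate occupancy measures and average them. In a large state space they are generally not learnable, and the policy defined by their average need not belong to the parameterized class. Existing methods therefore regularize the problem until the iterates converge, at a polynomial cost. A mixture of parameterized policies can be learned with $\Ot(\epsilon^{-2})$ samples \citep{mondal2024}, whereas the best bound known to us for one such policy is $\Ot(\epsilon^{-4})$ \citep{mondal2026}.

We show that this cost can be avoided, even on a single trajectory. The idea is to let the dual variable forget and the actor slow down at one common rate.

\subsection{Main Contributions}

Our main contribution is a last-iterate analysis of an annealed primal-dual natural actor-critic algorithm (Theorem~\ref{thm:main}). The algorithm has a single loop. Each iteration reads $\Ocal(\log K)$ consecutive transitions and updates the critic, the actor and the dual variable once. We assume Slater's condition, uniform ergodicity, smooth logits and nondegenerate features, and we fix $K$ in advance. With high probability, the final policy has optimality gap and constraint violation $\Ot(K^{-1/2}+\eapp)$, where $\eapp$ is the approximation error of the critic, taken uniformly over the state distributions of all policies. Thus $\Ot(\epsilon^{-2})$ transitions suffice to reach accuracy $\epsilon$ above this floor, and the exponent $2$ cannot be improved. The bound depends on the state space only through mixing and feature constants, and on $N$ only through $\log N$. The theorem contains the tabular setting of \citet{zeng2021} and answers both of their questions, for a policy that can actually be deployed. When the error bound is small and known, that policy can be made exactly feasible (Corollary~\ref{cor:feasible}).

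The analysis of the actor and the dual variable is a pathwise inequality that holds for every bounded critic. It yields the same rate, without ergodicity, for any bounded critic with small bias (Theorem~\ref{thm:oracle}), including one built from restarted trajectories. To our knowledge, these are the first last-iterate guarantees with the optimal dependence on $\epsilon$ for CMDPs with general parameterized policies.

\subsection{Related Works}

The natural policy gradient primal-dual method was analyzed by \citet{ding2020}, building on \citet{agarwal2021}. \citet{mondal2024} obtain the optimal sample complexity for general policy classes. Both guarantees concern a mixture of iterates. \citet{panda2023} study online constrained actor-critic methods with function approximation and prove convergence to stationary points. For unconstrained problems, \citet{hamza2026} give a single-loop actor-critic method with $\Ot(\epsilon^{-2})$ samples. Tabular CMDPs with a generative model are treated by \citet{vaswani2022}.

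Last-iterate guarantees have been obtained through optimism, regularization and augmented Lagrangians \citep{ying2022,moskovitz2023,ding2023,muller2024,montenegro2024,lu2026a}. Three recent works with function approximation are closest to ours. \citet{mondal2026} need $\Ot(\epsilon^{-4})$ samples for one constraint, with restarts, and their error floor is the cube root of a root-mean-square approximation error. \citet{lu2026b} need $\Ot(\epsilon^{-3.5})$ policy gradient evaluations for log-linear policies, with an approximation error of order $\epsilon^4$. \citet{tran2026} need $\Ot(\epsilon^{-6})$ episodes in linear CMDPs, but they also address exploration, which our assumptions make easy. All three must approximate entropy-regularized value functions. We approximate only the value functions of the given reward and utilities, and our floor is linear in the error, up to a logarithm. On the other hand, we measure this error under the state distributions of all policies, while \citet{mondal2026} measure theirs under one comparator.

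Several of our ingredients are known. Forgetting in the dual update is a form of the dual regularization used by \citet{ding2023} and \citet{montenegro2024}. Our multiplier is the gradient of a smoothed maximum \citep{nesterov2005}, evaluated at a moving average as in compositional optimization \citep{wang2017}. Exponential step sizes are studied by \citet{li2021}. Comparing an iterate with earlier ones is the standard route to last-iterate bounds in convex minimization \citep{shamir2013,jain2019}, and our moving comparator is modeled on that of \citet{zamani2023}. The critic analysis uses summation by parts as in \citet{benveniste1990}. Optimal last-iterate rates under functional constraints are known when the problem is convex in the decision variable \citep{boob2024}, which is not the case here. The new element is the matching of the two geometric rates, which makes the actor and dual inequalities telescope together.

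\section{Constrained Markov Decision Processes}

A CMDP is given by a standard Borel state space $\Scal$, a finite action set $\Acal$, a transition kernel $\Pcal$, a discount factor $\gamma\in(0,1)$, a known initial distribution $\rho$, and measurable functions $r_0,\dots,r_N:\Scal\times\Acal\to[0,1]$ with $N\ge1$. The reward is $r_0$, and the others are utilities. Let $H=1/(1-\gamma)$. The word \emph{policy} always means a stationary randomized policy. For a policy $\pi$ we write
\begin{align*}
Q_i^\pi(s,a)=\E_\pi\Big[\sum_{t\ge0}\gamma^t r_i(s_t,a_t)\,\Big|\,s_0=s,a_0=a\Big],\qquad
V_i^\pi=\E_{s\sim\rho,\,a\sim\pi(\cdot\mid s)}[Q_i^\pi(s,a)],
\end{align*}
and $A_i^\pi(s,a)=Q_i^\pi(s,a)-\sum_{a'}\pi(a'\mid s)Q_i^\pi(s,a')$. The subscript $g$ stacks the indices $1,\dots,N$. The discounted state distribution $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr_\pi(s_t\in\cdot\mid s_0\sim\rho)$ satisfies $\rho\le Hd^\pi$. We use the performance difference lemma \citep{kakade2002}, which states that
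\begin{align}
V_i^{\pi'}-V_i^{\pi}=H\,\E_{s\sim d^{\pi'}}\Big[\sum_a\big(\pi'(a\mid s)-\pi(a\mid s)\big)Q_i^\pi(s,a)\Big].\label{eq:pdl}
\end{align}

A \emph{mixture} $\nu$ is a finitely supported distribution on policies, with values $V_i^\nu=\sum_\pi\nu(\pi)V_i^\pi$. We identify a policy with the point mass on it. Given thresholds $b\in[0,H]^N$, our benchmark is
\begin{align*}
V^\star=\sup\big\{V_0^\nu:\ \nu\text{ is a mixture with }V_g^\nu\ge b\big\}.
\end{align*}
The policies in this supremum are not restricted to any parameterized class.

\begin{assump}[Slater's Condition]\label{as:slater}
Some policy $\bar\pi$ satisfies $V_i^{\bar\pi}\ge b_i+\xi$ for $i=1,\dots,N$, where $\xi>0$.
\end{assump}

Set $\Lambda=2H/\xi\ge2$, and define the violation and the penalized objective by
\begin{align*}
\viol(\nu)=\max_{1\le i\le N}[b_i-V_i^\nu]_+,\qquad F(\nu)=V_0^\nu-\Lambda\viol(\nu).
\end{align*}
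The next lemma is the usual exact penalty property. All lemmas are proved in the appendix.

\begin{lem}\label{lem:penalty}
Under Assumption~\ref{as:slater}, if $V^\star-F(\pi)\le\varepsilon$, then $V^\star-V_0^\pi\le\varepsilon$ and $\viol(\pi)\le\xi\varepsilon/H$.
\end{lem}

\section{Annealed Primal-Dual Natural Actor-Critic Algorithm}

The actor uses policies $\pi_\theta(a\mid s)\propto\exp f_\theta(s,a)$ with $\theta\in\Rset^d$. The critic is linear in the features $\phi_\theta(s,a)=\nabla_\theta f_\theta(s,a)$. We write $\bar\phi_\theta(s)=\sum_a\pi_\theta(a\mid s)\phi_\theta(s,a)$, and $\|\cdot\|$ denotes the Euclidean norm or its operator norm.

\begin{assump}[Smooth Logits]\label{as:smooth}
The logits are measurable, twice continuously differentiable in $\theta$, and vanish at $\theta=0$. For all $\theta,s,a$, we have $\|\phi_\theta(s,a)\|\le1$ and $\|\nabla^2_\theta f_\theta(s,a)\|\le L_f$.
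\end{assump}

Log-linear policies $f_\theta=\phi^\top\theta$ with $\|\phi\|\le1$, and tabular softmax policies in particular, satisfy this assumption with $L_f=0$. We put $M=1+2L_f$.

Algorithm~\ref{alg} maintains the actor $\theta_k$, one critic $w_{i,k}\in\Rset^d$ for each $i=0,\dots,N$, and a dual state $u_k\in\Rset^N$. We abbreviate $\pi_k=\pi_{\theta_k}$. The state $u_k$ is a moving average of the estimated constraint slacks, and it determines the multiplier $\lambda_k=\lambda(u_k)$ through
\begin{align}
\lambda_i(u)=\Lambda\,\frac{e^{-\eta u_i}}{1+\sum_{j=1}^Ne^{-\eta u_j}},\qquad i=1,\dots,N.\label{eq:lambda}
\end{align}

\begin{algorithm}[!ht]
\SetAlgoLined
\textbf{Initialize:} $\theta_0=0$, $u_0=0$, and $w_{i,0}=0$ for $i=0,\dots,N$. The initial state is arbitrary.

\For{$k=0,1,\dots,K-1$}{
1) Sampling: continue the trajectory under $\pi_k$ for $\tau$ steps, and call the resulting state $s_k$. Take a uniformly random action $a_k$, then follow $\pi_k$ for $\tau-1$ more steps. Let $G_{i,k}$ be the discounted sum of the $\tau$ values of $r_i$ starting at $(s_k,a_k)$, and let $x_k=\phi_{\theta_k}(s_k,a_k)$.

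2) Critic update: for $i=0,\dots,N$,
\begin{align}
w_{i,k+1}=w_{i,k}+\big(G_{i,k}-x_k^\top w_{i,k}\big)x_k.\label{eq:critic}
\end{align}

3) Actor update: with $\lambda_k=\lambda(u_k)$ and $w_{L,k}=w_{0,k}+\sum_{i=1}^N\lambda_{i,k}w_{i,k}$,
\begin{align}
\theta_{k+1}=\theta_k+\alpha_kw_{L,k},\qquad \alpha_k=\alpha(1-\kappa)^k.\label{eq:actor}
\end{align}

4) Dual update: with $\psi_k=\E_{s\sim\rho}[\bar\phi_{\theta_k}(s)]$ and $\widehat V_{i,k}=\psi_k^\top w_{i,k}$,
\begin{align}
u_{k+1}=(1-\kappa)u_k+\kappa\big(\widehat V_{g,k}-b\big).\label{eq:dual}
\end{align}
}
\textbf{Output:} the last iterate $\pi_K$.
\caption{Annealed Online Primal-Dual Natural Actor-Critic Algorithm}\label{alg}
\end{algorithm}

Update \eqref{eq:actor} is the natural gradient step in its Q-function form \citep{agarwal2021}. If the factor $1-\kappa$ is deleted from \eqref{eq:actor} and \eqref{eq:dual}, what remains is the usual primal-dual method with an exponentiated dual update. It is essential to our proof that the \emph{same} factor appears in both places. The critic also differs from that of \citet{zeng2021}. It regresses on $\tau$-step returns with a unit step size, and one random action per iteration replaces $\epsilon$-greedy exploration. As in their algorithm, the dual update integrates the critic against the known distribution $\rho$, which requires no interaction with the environment.

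\section{Main Results}

We state the main theorem in Section~\ref{sec:rate}. Section~\ref{sec:sketch} explains the obstacles and presents two propositions, one on the actor and dual variable and one on the critic. Section~\ref{sec:proof} combines them.

\subsection{Finite-Time Convergence}\label{sec:rate}

Let $P_\theta$ be the state transition kernel under $\pi_\theta$, and let $U$ be the uniform distribution on $\Acal$.

\begin{assump}[Uniform Ergodicity]\label{as:mix}
There are $C_0\ge1$ and $\ell\in(0,1)$ such that every $P_\theta$ has a stationary distribution $\mu_\theta$ with $\sup_s\dtv(P_\theta^t(s,\cdot),\mu_\theta)\le C_0\ell^t$ for all $t\ge0$.
\end{assump}

\begin{assump}[Nondegenerate Features]\label{as:feat}
There is $\sigma>0$ such that, for all $\theta$,
\[\Sigma_\theta\triangleq\E_{s\sim\mu_\theta,\,a\sim U}\big[\phi_\theta(s,a)\phi_\theta(s,a)^\top\big]\succeq\sigma I.\]
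\end{assump}

Taking traces shows that $\sigma\le1/d$. Since the action is uniform, Assumption~\ref{as:feat} can hold for nearly deterministic policies, unlike nondegeneracy of the Fisher matrix. The least-squares critic and its approximation error are
\begin{align*}
w_i^\theta=\Sigma_\theta^{-1}\E_{\mu_\theta\times U}\big[\phi_\theta Q_i^{\pi_\theta}\big],\qquad
\eapp=\sup_{\theta,\,i,\,\pi}\ \E_{s\sim d^\pi}\Big[\max_a\big|Q_i^{\pi_\theta}(s,a)-\phi_\theta(s,a)^\top w_i^\theta\big|\Big],
\end{align*}
where $\pi$ ranges over all policies. We have $\eapp=0$ whenever the Q functions of the policies in the class are linear in the features. In the tabular setting of \citet{zeng2021}, where all stationary probabilities are at least $\underline\mu>0$, we have $\eapp=0$ and may take $\sigma=\underline\mu/|\Acal|$.

Given $K$ and $\delta\in(0,1)$, let $\tau$ be the least positive integer with $\max\{C_0\ell^\tau,\gamma^\tau\}\le1/K$, and set
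\begin{align}
\iota=\log\frac{8N|\Acal|K}{\sigma\delta},\quad R=4H\sqrt{\frac{\iota}{\sigma}},\qquad
\kappa=\frac{\log K}{K},\quad\alpha=\frac{\sigma}{\Lambda R\sqrt{M\tau K}},\quad\eta=\frac{\sqrt K}{R}.\label{eq:params}
\end{align}
Throughout, $C$ denotes a universal constant whose value may change from line to line.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:slater}--\ref{as:feat} hold, let $K\ge4/\sigma^2$, and run Algorithm~\ref{alg} with the parameters \eqref{eq:params}. With probability at least $1-\delta$, its last iterate satisfies
\begin{align}
V^\star-V_0^{\pi_K}\le\varepsilon_K\qquad\text{and}\qquad\max_{1\le i\le N}\big[b_i-V_i^{\pi_K}\big]_+\le\frac{\xi}{H}\,\varepsilon_K,\label{eq:guarantee}
\end{align}
where
\begin{align*}
\varepsilon_K=\frac{CH^2}{\xi}\left(\frac{H\iota^{5/2}}{\sigma^{3/2}}\sqrt{\frac{M\tau}{K}}+\eapp\log K\right).
\end{align*}
\end{thm}

The algorithm observes $T=2\tau K$ transitions, and $\tau=\Ocal(\log K)$. The first term of $\varepsilon_K$ is therefore below $\epsilon$ after $T=\Ot\big(H^6M\tau^2/(\xi^2\sigma^3\epsilon^2)\big)$ transitions. Tightening the thresholds removes the violation.

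\begin{cor}\label{cor:feasible}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon_K\le\bar\varepsilon\le H/2$. Run the algorithm with $b_i+\xi\bar\varepsilon/H$ in place of $b_i$ and $\xi/2$ in place of $\xi$. With probability at least $1-\delta$, the policy $\pi_K$ satisfies all the original constraints and $V^\star-V_0^{\pi_K}\le3\bar\varepsilon$.
\end{cor}

The rate in $T$ is optimal up to logarithms. A standard two-point argument, recorded in Appendix~\ref{app:lower}, shows that no algorithm can guarantee an optimality gap $o(T^{-1/2})$ under our assumptions. We make no such claim about the powers of $H$, $\tau$ and $1/\sigma$. Note also that Theorem~\ref{thm:main} concerns the final policy at a prescribed horizon. It does not assert that the earlier iterates are feasible.

\subsection{Technical Challenges \& Solution Sketch}\label{sec:sketch}

\noindent\textbf{Technical Challenges.} The first challenge is that the usual route to the last iterate is too slow. Regularization of strength $\epsilon$ makes the iterates contract toward a fixed saddle point at rate $\alpha\epsilon$, and noise leaves a Kullback--Leibler (KL) divergence of order $\alpha/\epsilon$. Accuracy $\epsilon$ in the values is deduced from a divergence of order $\epsilon^2$, which leads to $\alpha\approx\epsilon^3$ and $\epsilon^{-4}$ iterations. We do not ask the iterates to approach any fixed policy. We compare them with the mixtures
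\begin{align}
\nu_{k+1}=(1-\kappa)\nu_k+\kappa\pi_k,\label{eq:nu}
\end{align}
where $\nu_0$ is a nearly optimal feasible mixture. These mixtures appear only in the analysis.

The second challenge is that our actor moves with an initial step size of order $K^{-1/2}$. A critic cannot be expected to track it to accuracy $K^{-1/2}$, and our unit-step critic does not even converge for a fixed policy. The analysis must therefore keep the signs of the critic errors, so that they cancel over time.

\medskip\noindent\textbf{Convergence of Actor and Dual:} Define the divergence of a mixture from a policy by
\begin{align*}
D(\nu,\pi)=\sum_{\pi'}\nu(\pi')\,\E_{s\sim d^{\pi'}}\big[D_{\mathrm{KL}}\big(\pi'(\cdot\mid s)\,\|\,\pi(\cdot\mid s)\big)\big].
\end{align*}
Adding $\pi_k$ to the mixture multiplies its divergence from $\pi_k$ by exactly $1-\kappa$. This pays for the decay of $\alpha_k$, and we can show that $\kappa D(\nu_k,\pi_k)/\alpha_k$ grows by little more than the Lagrangian gain from $\nu_k$ to $\nu_{k+1}$. Because $u_k$ forgets at the same rate as $\nu_k$, these gains telescope. In the end $\nu_K$ is nearly optimal and nearly feasible, and $D(\nu_K,\pi_K)$ is tiny because $\alpha_K$ is. Hence $\pi_K$ inherits the values of $\nu_K$.

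To state this precisely, let $V_{L,k}^\nu=V_0^\nu+\lambda_k^\top V_g^\nu$ and
\begin{align*}
c_k=\sum_\pi\nu_{k+1}(\pi)\,\E_{s\sim d^\pi,\,a\sim\pi(\cdot\mid s)}\big[\nabla\log\pi_k(a\mid s)\big].
\end{align*}
The errors of the critic, as seen by the actor and by the dual variable, are
\begin{align*}
e_k=Hc_k^\top w_{L,k}-\big(V_{L,k}^{\nu_{k+1}}-V_{L,k}^{\pi_k}\big),\qquad\zeta_k=\widehat V_{g,k}-V_g^{\pi_k}.
\end{align*}
With $z_0=0$ and $z_{k+1}=(1-\kappa)z_k+\kappa\zeta_k$, their total effect is
\begin{align}
\Ecal=-\kappa\sum_{k=0}^{K-1}\Big(\frac{e_k}{1-\kappa}+\lambda_k^\top\zeta_k\Big)+2\Lambda(\log K)\max_{k\le K}\|z_k\|_\infty.\label{eq:E}
\end{align}

\begin{prop}\label{prop:actor}
Let Assumptions~\ref{as:slater} and \ref{as:smooth} hold, and let $K\ge3$, $\kappa=(\log K)/K$, $\alpha,\eta>0$ and $R\ge H$. Suppose that \eqref{eq:actor} and \eqref{eq:dual} are driven by arbitrary sequences with $\|w_{i,k}\|\le R$ and $|\widehat V_{i,k}|\le R$. For every mixture $\nu_0$ with $V_g^{\nu_0}\ge b$,
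\begin{align*}
V_0^{\nu_0}-F(\pi_K)\le\frac{\kappa H\log|\Acal|}{\alpha}+5\alpha HM\Lambda^2R^2+\frac{\Lambda\log(N+1)}{\eta}+8\eta\kappa\Lambda R^2\log K+\Ecal.
\end{align*}
\end{prop}

\noindent\textbf{Convergence of Critic:} The quantity $\Ecal$ involves only weighted sums of critic errors, and the weights vary slowly. Inverting the mean of \eqref{eq:critic} expresses each error as an increment of the critic, plus a martingale difference, plus a small bias. Summation by parts then gives the following bound.

\begin{prop}\label{prop:critic}
Let Assumptions~\ref{as:slater}--\ref{as:feat} hold and $K\ge4/\sigma^2$. Choose $\tau,\iota,R,\kappa$ as in Section~\ref{sec:rate}, let $\alpha,\eta>0$, and fix a deterministic mixture $\nu_0$. With probability at least $1-\delta$, the iterates of Algorithm~\ref{alg} satisfy $\|w_{i,k}\|\le R$ for all $i$ and all $k\le K$, and
\begin{align*}
\Ecal\le CH\Lambda(\log K)\left[\frac R\sigma\Big(\frac{\alpha M\tau\Lambda R}{\sigma}+\eta\kappa R+\frac1{\sigma K}+\sqrt{\iota\kappa}\Big)+\eapp\right].
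\end{align*}
\end{prop}

Both propositions are proved in Appendix~\ref{app:main}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix a mixture $\nu_0$ with $V_g^{\nu_0}\ge b$ and $V_0^{\nu_0}\ge V^\star-1/K$, and work on the event of Proposition~\ref{prop:critic}. Since $\|\psi_k\|\le1$, we have $|\widehat V_{i,k}|\le R$, so Proposition~\ref{prop:actor} applies. Let
\[\Gamma=\frac{H\Lambda R\,\iota^2}{\sigma}\sqrt{\frac{M\tau}{K}}.\]
With the parameters \eqref{eq:params}, the first four terms in Proposition~\ref{prop:actor} equal
\begin{align*}
\frac{H\Lambda R\sqrt{M\tau}\,\log K\log|\Acal|}{\sigma\sqrt K},\qquad\frac{5\sigma H\Lambda R\sqrt M}{\sqrt{\tau K}},\qquad\frac{\Lambda R\log(N+1)}{\sqrt K},\qquad\frac{8\Lambda R\log^2K}{\sqrt K}.
\end{align*}
Each is at most $C\Gamma$, because $\sigma\le1\le\min\{H,M,\tau,\iota\}$ and each of the logarithms is at most $\iota$. In Proposition~\ref{prop:critic} we have
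\begin{align*}
\frac{\alpha M\tau\Lambda R}{\sigma}=\sqrt{\frac{M\tau}K},\qquad\eta\kappa R=\frac{\log K}{\sqrt K},\qquad\frac1{\sigma K}\le\frac1{\sqrt K},\qquad\sqrt{\iota\kappa}\le\frac{\iota}{\sqrt K}.
\end{align*}
Hence $\Ecal\le C(\Gamma+H\Lambda\eapp\log K)$. Since also $1/K\le\Gamma$, we obtain
\[V^\star-F(\pi_K)\le C(\Gamma+H\Lambda\eapp\log K).\]
Substituting the values of $\Lambda$ and $R$ turns the right side into $\varepsilon_K$, and Lemma~\ref{lem:penalty} gives \eqref{eq:guarantee}.\qed

\section{Other Critics and Sampling Models}

Proposition~\ref{prop:actor} does not depend on how the critic is obtained. Assumptions~\ref{as:mix} and \ref{as:feat} can therefore be replaced by any condition that provides a bounded and nearly unbiased critic.

\begin{thm}\label{thm:oracle}
Let Assumptions~\ref{as:slater} and \ref{as:smooth} hold, and let $K\ge3$ and $R\ge H$. Suppose that at iteration $k$ some procedure supplies $w_{i,k}$ and $\widehat V_{i,k}$ with $\|w_{i,k}\|\le R$ and $|\widehat V_{i,k}|\le R$. Suppose that their conditional means $\bar w_{i,k}$ and $\bar V_{i,k}$, given the earlier iterations, satisfy
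\begin{align*}
\Big|\E_{s\sim d^\pi,\,a\sim\pi(\cdot\mid s)}\big[\nabla\log\pi_k(a\mid s)^\top\bar w_{i,k}-A_i^{\pi_k}(s,a)\big]\Big|\le\epsilon_{\mathrm b},\qquad\big|\bar V_{i,k}-V_i^{\pi_k}\big|\le H\epsilon_{\mathrm b}
\end{align*}
for all $i$ and all policies $\pi$. Run \eqref{eq:actor} and \eqref{eq:dual} with $\iota,\kappa,\alpha,\eta$ given by \eqref{eq:params} for this $R$ and $\sigma=\tau=1$. With probability at least $1-\delta$, \eqref{eq:guarantee} holds with
\[\varepsilon_K=\frac{CH^2}{\xi}\Big(R\iota^2\sqrt{M/K}+\epsilon_{\mathrm b}\log K\Big).\]
\end{thm}

As an application, take the sampling model of \citet{mondal2026}. Trajectories can be restarted from $\rho$, and the Fisher matrix $\Ical_\theta=\E[\nabla\log\pi_\theta\nabla\log\pi_\theta^\top]$ satisfies $\Ical_\theta\succeq\sigma_FI$ for all $\theta$. Here the expectation is over $s\sim d^{\pi_\theta}$ and $a\sim\pi_\theta(\cdot\mid s)$. Let $v_i^\theta=\Ical_\theta^{-1}\E[Q_i^{\pi_\theta}\nabla\log\pi_\theta]$, and let
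\[\epsilon_{\mathrm c}=\sup_{\theta,\,i,\,\pi}\ \E_{s\sim d^\pi,\,a\sim\pi(\cdot\mid s)}\big|\nabla\log\pi_\theta(a\mid s)^\top v_i^\theta-A_i^{\pi_\theta}(s,a)\big|\]
be the compatible approximation error.

\begin{cor}\label{cor:restart}
In this model, under Assumptions~\ref{as:slater} and \ref{as:smooth}, there is a critic that satisfies the hypotheses of Theorem~\ref{thm:oracle} with $R=H\sqrt m$ and $\epsilon_{\mathrm b}=\epsilon_{\mathrm c}+4H/K$, where $m=\lceil4\sigma_F^{-1}\log(K/\sigma_F)\rceil$. It uses $\Ocal(mH)$ transitions per iteration in expectation. Thus $\Ot(\epsilon^{-2})$ expected transitions give a last iterate with optimality gap and violation $\Ot(\epsilon+\epsilon_{\mathrm c})$.
\end{cor}

\section{Conclusion \& Future Work}

We have shown that, under our assumptions, learning one parameterized policy for a CMDP has the same dependence on the accuracy as learning a mixture, up to logarithms. It suffices to anneal the actor at the rate at which the dual variable forgets. Natural next questions are whether the intermediate iterates can be kept feasible under function approximation, whether the feature condition can be traded for active exploration, and what the optimal dependence on the discount factor and the mixing time is.

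\appendix

\section{Proof of Main Results}\label{app:main}

We put $\lambda_{0,k}=1$, so that $\sum_{i=0}^N\lambda_{i,k}\le1+\Lambda\le2\Lambda$. For $K\ge3$ we have $\kappa\le1/2$ and $\kappa K=\log K\ge1$. Suppose that $\|w_{i,k}\|\le R$ and $|\widehat V_{i,k}|\le R$ for all $i$ and $k$, with $R\ge H$. Then $\|\widehat V_{g,k}-b\|_\infty\le2R$, so $\|u_k\|_\infty\le2R$ by induction, and
\begin{align}
\|w_{L,k}\|\le2\Lambda R,\qquad\|\theta_{k+1}-\theta_k\|\le\vartheta\triangleq2\alpha\Lambda R,\qquad\|u_{k+1}-u_k\|_\infty\le4\kappa R.\label{eq:drift}
\end{align}

\subsection{Proof of Proposition~\ref{prop:actor}}

We need two smoothness lemmas.

\begin{lem}\label{lem:policy}
Under Assumption~\ref{as:smooth}, for all $\theta,\theta',s,a$,
\begin{align*}
&\nabla\log\pi_\theta(a\mid s)=\phi_\theta(s,a)-\bar\phi_\theta(s),&&\|\nabla^2\log\pi_\theta(a\mid s)\|\le M,\\
&\|\pi_\theta(\cdot\mid s)-\pi_{\theta'}(\cdot\mid s)\|_1\le\|\theta-\theta'\|,&&\|\bar\phi_\theta(s)-\bar\phi_{\theta'}(s)\|\le M\|\theta-\theta'\|.
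\end{align*}
\end{lem}

\begin{lem}\label{lem:h}
Let $h(u)=\frac\Lambda\eta\log\big(1+\sum_{j=1}^Ne^{-\eta u_j}\big)$. For all $u,u'\in\Rset^N$, we have $h(u)\ge\Lambda\max_i[-u_i]_+$ and
\begin{align*}
\lambda(u)^\top(u'-u)\le h(u)-h(u')+\frac{\Lambda\eta}2\|u'-u\|_\infty^2,\qquad\|\lambda(u')-\lambda(u)\|_1\le\Lambda\eta\|u'-u\|_\infty.
\end{align*}
\end{lem}

Write $D_k=D(\nu_k,\pi_k)$ and $\Phi_k=\kappa HD_k/\alpha_k$. Since $\pi_0$ is uniform, $\Phi_0\le\kappa H\log|\Acal|/\alpha$.

\medskip\noindent\textbf{One step of the actor.} By Lemma~\ref{lem:policy} and \eqref{eq:drift}, for all $s$ and $a$,
\begin{align*}
\log\pi_{k+1}(a\mid s)-\log\pi_k(a\mid s)\ge\alpha_k\nabla\log\pi_k(a\mid s)^\top w_{L,k}-2M\alpha_k^2\Lambda^2R^2.
\end{align*}
Average this over $\pi\sim\nu_{k+1}$, $s\sim d^\pi$ and $a\sim\pi(\cdot\mid s)$. The left side becomes $D(\nu_{k+1},\pi_k)-D_{k+1}$. Since $D$ is linear in its first argument and $D(\pi_k,\pi_k)=0$, we have $D(\nu_{k+1},\pi_k)=(1-\kappa)D_k$. By the definition of $e_k$,
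\begin{align*}
D_{k+1}\le(1-\kappa)D_k+\frac{\alpha_k}H\big(V_{L,k}^{\pi_k}-V_{L,k}^{\nu_{k+1}}-e_k\big)+2M\alpha_k^2\Lambda^2R^2.
\end{align*}
Multiply by $\kappa H/\alpha_{k+1}$, where $\alpha_{k+1}=(1-\kappa)\alpha_k$. For each $i$, \eqref{eq:nu} gives
\[\frac\kappa{1-\kappa}\big(V_i^{\pi_k}-V_i^{\nu_{k+1}}\big)=\kappa\big(V_i^{\pi_k}-V_i^{\nu_k}\big)=V_i^{\nu_{k+1}}-V_i^{\nu_k}.\]
Using also $1/(1-\kappa)\le2$, we obtain
\begin{align}
\Phi_{k+1}\le\Phi_k+V_0^{\nu_{k+1}}-V_0^{\nu_k}+\lambda_k^\top\big(V_g^{\nu_{k+1}}-V_g^{\nu_k}\big)-\frac{\kappa e_k}{1-\kappa}+4\kappa\alpha_kHM\Lambda^2R^2.\label{eq:onestep}
\end{align}

\noindent\textbf{One step of the dual variable.} We claim that
\begin{align}
V_g^{\nu_k}-b=(1-\kappa)^k\big(V_g^{\nu_0}-b\big)+u_k-z_k.\label{eq:track}
\end{align}
Indeed, the two sides agree at $k=0$, and both obey the recursion $y_{k+1}=(1-\kappa)y_k+\kappa(V_g^{\pi_k}-b)$. Since $\nu_0$ is feasible, the first term on the right is entrywise nonnegative and nonincreasing in $k$. Hence, entrywise,
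\[V_g^{\nu_{k+1}}-V_g^{\nu_k}\le(u_{k+1}-u_k)-\kappa\zeta_k+\kappa z_k.\]
We have $\lambda_k\ge0$ and $\|\lambda_k\|_1\le\Lambda$, so Lemma~\ref{lem:h} and \eqref{eq:drift} give
\begin{align}
\lambda_k^\top\big(V_g^{\nu_{k+1}}-V_g^{\nu_k}\big)\le h(u_k)-h(u_{k+1})+8\eta\kappa^2\Lambda R^2-\kappa\lambda_k^\top\zeta_k+\kappa\Lambda\|z_k\|_\infty.\label{eq:dualstep}
\end{align}

\noindent\textbf{The final mixture.} Equation \eqref{eq:track} also gives $b-V_g^{\nu_K}\le-u_K+z_K$. By Lemma~\ref{lem:h},
\[h(u_K)\ge\Lambda\viol(\nu_K)-\Lambda\|z_K\|_\infty.\]
Insert \eqref{eq:dualstep} into \eqref{eq:onestep} and sum over $k<K$. We have $h(0)=\Lambda\log(N+1)/\eta$, $\kappa\sum_k\alpha_k\le\alpha$ and $\kappa K+1\le2\log K$. Therefore
\begin{align}
\Phi_K+V_0^{\nu_0}-F(\nu_K)\le\frac{\kappa H\log|\Acal|}\alpha+4\alpha HM\Lambda^2R^2+\frac{\Lambda\log(N+1)}\eta+8\eta\kappa\Lambda R^2\log K+\Ecal.\label{eq:mixture}
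\end{align}

\noindent\textbf{The last iterate.} Since $Q_i^{\pi_K}$ takes values in $[0,H]$, \eqref{eq:pdl} shows that every policy $\pi$ satisfies
\[|V_i^\pi-V_i^{\pi_K}|\le H^2\,\E_{s\sim d^\pi}\big[\dtv\big(\pi(\cdot\mid s),\pi_K(\cdot\mid s)\big)\big].\]
Averaging over $\pi\sim\nu_K$ and applying the inequalities of Pinsker and Jensen gives $|V_i^{\nu_K}-V_i^{\pi_K}|\le H^2\sqrt{D_K/2}$ for every $i$. Consequently,
\begin{align*}
F(\nu_K)-F(\pi_K)\le2\Lambda H^2\sqrt{\frac{D_K}2}=2\sqrt{\Phi_K\cdot\frac{\Lambda^2H^3\alpha_K}{2\kappa}}\le\Phi_K+\frac{\Lambda^2H^3\alpha_K}{2\kappa}.
\end{align*}
Finally, $\alpha_K\le\alpha e^{-\kappa K}=\alpha/K\le\alpha\kappa$, so the last term is at most $\alpha HM\Lambda^2R^2$. Adding this inequality to \eqref{eq:mixture} cancels $\Phi_K$ and proves the proposition.\qed

\subsection{Proof of Proposition~\ref{prop:critic}}

Let $\Fcal_k$ be the history before the sampling step of iteration $k$, and let $\E_k=\E[\,\cdot\mid\Fcal_k]$. The variables $\theta_k$, $w_{i,k}$, $\lambda_k$, $\psi_k$ and $c_k$ are $\Fcal_k$-measurable. Write $\Sigma_k=\Sigma_{\theta_k}$ and $\Delta_{i,k}=w_{i,k}-w_i^{\theta_k}$. For a family $q=(q_0,\dots,q_N)$ of vectors in $\Rset^d$, let $\|q\|_*=\sum_i\|q_i\|$. The next three lemmas hold under the hypotheses of the proposition.

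\begin{lem}\label{lem:sample}
We have $\|\E_k[x_kx_k^\top]-\Sigma_k\|\le1/K$ and $\|\E_k[x_kG_{i,k}]-\Sigma_kw_i^{\theta_k}\|\le3H/K$. Moreover, $\|\Sigma_\theta-\Sigma_{\theta'}\|\le M\tau\|\theta-\theta'\|+2/K$ for all $\theta,\theta'$.
\end{lem}

\begin{lem}\label{lem:bounded}
The event $\Gcal=\{\|w_{i,k}\|\le R\text{ for all }i\text{ and all }k\le K\}$ has probability at least $1-\delta/2$.
\end{lem}

\begin{lem}\label{lem:sums}
Fix $1\le n\le K$. For $k<n$, let $q_k=(q_{i,k})_{i=0}^N$ be $\Fcal_k$-measurable with $\|q_k\|_*\le\bar q_k$, where $\bar q_k$ is deterministic. On $\Gcal$, outside an event of probability at most $2e^{-\iota}$,
\begin{align*}
\Big|\sum_{k<n}\sum_{i=0}^Nq_{i,k}^\top\Delta_{i,k}\Big|\le\frac R\sigma\Big[\bar q_{n-1}+\sum_{k=1}^{n-1}\|q_k-q_{k-1}\|_*+\frac{M\tau\vartheta+6/K}\sigma\sum_{k<n}\bar q_k+6\Big(\iota\sum_{k<n}\bar q_k^2\Big)^{1/2}\Big].
\end{align*}
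\end{lem}

We work on $\Gcal$, where \eqref{eq:drift} holds.

\medskip\noindent\textbf{Approximation error.} For every policy $\pi$, Lemma~\ref{lem:policy} gives
\begin{align*}
\E_{s\sim d^\pi,\,a\sim\pi(\cdot\mid s)}\big[\nabla\log\pi_k(a\mid s)\big]^\top w_i^{\theta_k}=\E_{s\sim d^\pi}\Big[\sum_a\big(\pi(a\mid s)-\pi_k(a\mid s)\big)\phi_{\theta_k}(s,a)^\top w_i^{\theta_k}\Big].
\end{align*}
By \eqref{eq:pdl}, this is within $2\eapp$ of $(V_i^\pi-V_i^{\pi_k})/H$. Similarly, $\rho\le Hd^{\pi_k}$ shows that $\psi_k^\top w_i^{\theta_k}$ is within $H\eapp$ of $V_i^{\pi_k}$. Thus
\begin{align*}
\Big|e_k-H\sum_{i=0}^N\lambda_{i,k}c_k^\top\Delta_{i,k}\Big|\le4H\Lambda\eapp,\qquad\big|\zeta_{i,k}-\psi_k^\top\Delta_{i,k}\big|\le H\eapp.
\end{align*}
Substituting into \eqref{eq:E} yields
\begin{align}
\Ecal\le|S|+2\Lambda(\log K)\max_{1\le j\le N,\ 1\le n\le K}|S_{j,n}|+11H\Lambda\eapp\log K,\label{eq:split}
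\end{align}
where
\begin{align*}
S=\sum_{k<K}\sum_{i=0}^N\kappa\lambda_{i,k}\Big(\frac{Hc_k}{1-\kappa}+\mathbf 1_{\{i\ge1\}}\psi_k\Big)^{\!\top}\Delta_{i,k},\qquad S_{j,n}=\sum_{k<n}\kappa(1-\kappa)^{n-1-k}\psi_k^\top\Delta_{j,k}.
\end{align*}

\noindent\textbf{Variation of the weights.} We always have $\|\psi_k\|\le1$ and $\|c_k\|\le2$. Lemmas~\ref{lem:policy} and \ref{lem:h}, together with \eqref{eq:drift}, give
\begin{align*}
\|\psi_k-\psi_{k-1}\|\le M\vartheta,\qquad\|\lambda_k-\lambda_{k-1}\|_1\le4\Lambda\eta\kappa R,\qquad\|c_k-c_{k-1}\|\le M\vartheta+2\kappa.
\end{align*}
For the last bound, note that $\nabla\log\pi_k$ has mean zero under $\pi_k$. Hence $c_k$ equals $1-\kappa$ times the average of $\nabla\log\pi_k$ under $\nu_k$, while $c_{k-1}$ is the average of $\nabla\log\pi_{k-1}$ under the same $\nu_k$.

\medskip\noindent\textbf{The two sums.} The weights in $S$ satisfy $\|q_k\|_*\le10\kappa H\Lambda$ and
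\[\|q_k-q_{k-1}\|_*\le20\kappa H\Lambda(\eta\kappa R+M\vartheta+\kappa).\]
Apply Lemma~\ref{lem:sums} with $n=K$. Since $\kappa K=\log K$, $\kappa\le\sqrt{\iota\kappa}$ and $\kappa\sqrt{\iota K}\le(\log K)\sqrt{\iota\kappa}$, we get
\begin{align*}
|S|\le\frac{CH\Lambda R\log K}\sigma\Big(\frac{M\tau\vartheta}\sigma+\eta\kappa R+\frac1{\sigma K}+\sqrt{\iota\kappa}\Big).
\end{align*}
For $S_{j,n}$ we take $\bar q_k=\kappa(1-\kappa)^{n-1-k}$. Then $\sum_k\bar q_k\le1$, $\sum_k\bar q_k^2\le\kappa$ and $\sum_k\|q_k-q_{k-1}\|_*\le\kappa+M\vartheta$. Lemma~\ref{lem:sums} gives
\begin{align*}
|S_{j,n}|\le\frac{CR}\sigma\Big(\frac{M\tau\vartheta}\sigma+\frac1{\sigma K}+\sqrt{\iota\kappa}\Big).
\end{align*}
We have used that lemma $1+NK$ times, with total failure probability at most $4NKe^{-\iota}\le\delta/2$. Lemma~\ref{lem:bounded}, \eqref{eq:split} and $\vartheta=2\alpha\Lambda R$ complete the proof.\qed

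\subsection{Proof of Theorem~\ref{thm:oracle}}

Choose $\nu_0$ as in Section~\ref{sec:proof}, and condition on the earlier iterations. By \eqref{eq:pdl} and the hypotheses, the conditional mean of $e_k$ is at most $2H\Lambda\epsilon_{\mathrm b}$ in absolute value, and $e_k$ differs from it by at most $8H\Lambda R$. The conditional mean of $\zeta_{i,k}$ is at most $H\epsilon_{\mathrm b}$ in absolute value, and $\zeta_{i,k}$ differs from it by at most $2R$. Apply Azuma's inequality to the sum in \eqref{eq:E} and to each of the $NK$ variables $z_{j,n}$. With probability at least $1-4NKe^{-\iota}\ge1-\delta$,
\begin{align*}
\Ecal\le C\big(H\Lambda R\kappa\sqrt{\iota K}+\Lambda R(\log K)\sqrt{\iota\kappa}+H\Lambda\epsilon_{\mathrm b}\log K\big)\le CH\Lambda\Big(\frac{R\iota^2}{\sqrt K}+\epsilon_{\mathrm b}\log K\Big).
\end{align*}
The other terms of Proposition~\ref{prop:actor} are bounded as in Section~\ref{sec:proof}, with $\sigma=\tau=1$. Lemma~\ref{lem:penalty} gives the result.\qed

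\subsection{Proof of Corollaries~\ref{cor:feasible} and \ref{cor:restart}}

For Corollary~\ref{cor:feasible}, let $t=\xi\bar\varepsilon/H\le\xi/2$. The tightened problem satisfies Assumption~\ref{as:slater} with $\xi/2$, so its error bound is $2\varepsilon_K\le2\bar\varepsilon$. Its violation is thus at most $(\xi/2)(2\bar\varepsilon)/H=t$, which means that the original constraints hold. Mixing any feasible mixture with $\bar\pi$, with weight $t/\xi$ on $\bar\pi$, makes it feasible for the tightened problem and loses at most $Ht/\xi=\bar\varepsilon$. The total loss is at most $3\bar\varepsilon$.

For Corollary~\ref{cor:restart}, run $\pi_k$ from $\rho$ and stop after each action with probability $1-\gamma$. The final pair has the law $s\sim d^{\pi_k}$, $a\sim\pi_k(\cdot\mid s)$, and $\widehat V_{i,k}=Hr_i(s,a)$ is unbiased for $V_i^{\pi_k}$. Continue from $(s,a)$ for a second geometric time, and let $G_i$ be $H$ times the final value of $r_i$. Then $G_i\in[0,H]$ has conditional mean $Q_i^{\pi_k}(s,a)$.

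Starting from zero, apply $m$ updates of the form \eqref{eq:critic} to independent samples of this kind, with $x=\frac12\nabla\log\pi_k(a\mid s)$. Let $w_{i,k}$ be half of the result. Since $\|x\|\le1$, inequality \eqref{eq:growth} below gives $\|w_{i,k}\|\le H\sqrt m$. Independence gives
\[\bar w_{i,k}=v_i^{\theta_k}-\big(I-\Ical_{\theta_k}/4\big)^mv_i^{\theta_k}.\]
We have $\sigma_FI\preceq\Ical_{\theta_k}\preceq I$ and $\|v_i^{\theta_k}\|\le2H/\sigma_F$, so $\|\bar w_{i,k}-v_i^{\theta_k}\|\le2H/K$. As $\|\nabla\log\pi_k\|\le2$, we may take $\epsilon_{\mathrm b}=\epsilon_{\mathrm c}+4H/K$.\qed

\subsection{The Lower Bound}\label{app:lower}

Fix $T\ge1$ and let $p=1/(8\sqrt T)$. Take $\Scal=\{0,1\}$, $\Acal=\{1,2\}$, $\gamma=1/2$, $r_0(s,a)=s$, $r_1\equiv1$ and $b_1=0$, and let $\rho$ be the point mass at $0$. In instance $j\in\{1,2\}$, the next state is $1$ with probability $1/2+p$ under action $j$ and $1/2-p$ under the other action. With tabular features, both instances satisfy our assumptions with $\xi=2$, $L_f=0$, $C_0=1$, $\ell=1/4$, $\sigma=3/16$ and $\eapp=0$. In instance $j$, every policy has $V^\star-V_0^\pi\ge p\,(1-\pi(j\mid0))$.

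Each transition contributes at most $2p\log\frac{1+2p}{1-2p}\le16p^2$ to the KL divergence between the two instances. For any algorithm that observes $T$ transitions, the two laws of its output are therefore within total variation distance $\sqrt{1/8}$. Hence, for some $j$, the output in instance $j$ has $\pi(j\mid0)\le1/2$ with probability at least $1/4$. Its optimality gap is then at least $1/(16\sqrt T)$.\qed

\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:penalty}}

Let $v=\viol(\pi)$ and $t=v/(v+\xi)$. The mixture $(1-t)\pi+t\bar\pi$ is feasible, so
\[V^\star\ge(1-t)V_0^\pi\ge V_0^\pi-Hv/\xi=V_0^\pi-\Lambda v/2.\]
The hypothesis reads $V^\star-V_0^\pi+\Lambda v\le\varepsilon$. It therefore implies both $V^\star-V_0^\pi\le\varepsilon$ and $\Lambda v/2\le\varepsilon$.\qed

\subsection{Proof of Lemma~\ref{lem:policy}}

Differentiating the softmax once gives the first identity. Differentiating again gives
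\[\nabla^2\log\pi_\theta(a\mid s)=\nabla^2f_\theta(s,a)-\E_{a'}\big[\nabla^2f_\theta(s,a')\big]-\operatorname{Cov}_{a'}\big(\phi_\theta(s,a')\big),\qquad a'\sim\pi_\theta(\cdot\mid s),\]
whose norm is at most $2L_f+1$. The Jacobian of $\bar\phi_\theta(s)$ is $\E_{a'}[\nabla^2f_\theta]+\operatorname{Cov}_{a'}(\phi_\theta)$, whose norm is at most $L_f+1$. The derivative of $\pi_\theta(\cdot\mid s)$ along a unit vector $v$ has $\ell_1$ norm $\E_{a'}|v^\top(\phi_\theta-\bar\phi_\theta)|$. This is at most the standard deviation of $v^\top\phi_\theta$, and hence at most $1$.\qed

\subsection{Proof of Lemma~\ref{lem:h}}

The lower bound follows by keeping one term inside the logarithm. By \eqref{eq:lambda}, $\nabla h(u)=-\lambda(u)$. Let $J$ be a random index equal to $i\ge1$ with probability $\lambda_i(u)/\Lambda$, and equal to $0$ otherwise. Extend $v,v'\in\Rset^N$ by $v_0=v_0'=0$. Then
\[\big|v^\top\nabla^2h(u)v'\big|=\Lambda\eta\,\big|\operatorname{Cov}(v_J,v'_J)\big|\le\Lambda\eta\|v\|_\infty\|v'\|_\infty.\]
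The two remaining claims follow by integrating along the segment from $u$ to $u'$.\qed

\subsection{Proof of Lemma~\ref{lem:sample}}

Given $\Fcal_k$, the law of $s_k$ is within $C_0\ell^\tau\le1/K$ of $\mu_{\theta_k}$ in total variation. For a unit vector $v$, the function $(v^\top\phi_\theta)^2$ takes values in $[0,1]$, which proves the first bound. Given also $(s_k,a_k)$, the mean of $G_{i,k}$ is within $H\gamma^\tau\le H/K$ of $Q_i^{\pi_k}(s_k,a_k)$. Replacing the law of $s_k$ by $\mu_{\theta_k}$ changes the mean of $\phi_{\theta_k}Q_i^{\pi_k}$ by at most $2H/K$. This proves the second bound.

For the third, couple $\tau$ steps of the two chains from a common state. By Lemma~\ref{lem:policy} and Assumption~\ref{as:mix}, $\dtv(\mu_\theta,\mu_{\theta'})\le\tau\|\theta-\theta'\|+2/K$. The function $(v^\top\phi_\theta)^2$ is $2L_f$-Lipschitz in $\theta$, and $2L_f+\tau\le M\tau$.\qed

\subsection{Proof of Lemma~\ref{lem:bounded}}

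For $\|x\|\le1$, $|G|\le H$ and $y=x^\top w$,
\begin{align}
\|w+(G-y)x\|^2\le\|w\|^2+2y(G-y)+(G-y)^2\le\|w\|^2+H^2.\label{eq:growth}
\end{align}
Thus $n$ critic updates started from zero produce a vector of norm at most $H\sqrt n$. Let $m=\lceil4\iota/\sigma\rceil\le5\iota/\sigma$, so that $H(1+\sqrt m)\le R$. The bound $\|w_{i,k}\|\le R$ is immediate for $k\le m$. For $m<k\le K$, the update is affine in $w$, so
\[w_{i,k}=\Pi_kw_{i,k-m}+\widetilde w_{i,k},\qquad\Pi_k=(I-x_{k-1}x_{k-1}^\top)\cdots(I-x_{k-m}x_{k-m}^\top),\]
where $\widetilde w_{i,k}$ results from the last $m$ updates started from zero. Hence $\|w_{i,k}\|\le H\sqrt K\|\Pi_k\|+H\sqrt m$ for every $i$.

By Lemma~\ref{lem:sample} and $K\ge4/\sigma^2$, we have $\E_j[x_jx_j^\top]\succeq(\sigma/2)I$. So every $\Fcal_j$-measurable $v$ satisfies
\[\E_j\|(I-x_jx_j^\top)v\|^2\le\|v\|^2-\E_j(x_j^\top v)^2\le(1-\sigma/2)\|v\|^2.\]
Applying this to the $d\le1/\sigma$ coordinate vectors gives $\E\|\Pi_k\|^2\le\sigma^{-1}e^{-\sigma m/2}\le\sigma^{-1}e^{-2\iota}$. By Markov's inequality and a union bound, $\|\Pi_k\|^2\le1/K$ for all $m<k\le K$, except with probability at most $K^2\sigma^{-1}e^{-2\iota}\le\delta/2$.\qed

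\subsection{Proof of Lemma~\ref{lem:sums}}

Let $\omega_{i,k}=w_{i,k+1}-\E_k[w_{i,k+1}]$. By \eqref{eq:critic},
\begin{align*}
w_{i,k+1}-w_{i,k}=-\Sigma_k\Delta_{i,k}+\omega_{i,k}+\beta_{i,k},
\end{align*}
where $\beta_{i,k}=\big(\E_k[x_kG_{i,k}]-\Sigma_kw_i^{\theta_k}\big)-\big(\E_k[x_kx_k^\top]-\Sigma_k\big)w_{i,k}$. When $\|w_{i,k}\|\le R$, we have $\|\omega_{i,k}\|\le4R$, and Lemma~\ref{lem:sample} gives $\|\beta_{i,k}\|\le4R/K$. Put $y_{i,k}=\Sigma_k^{-1}q_{i,k}$, so that $\|y_k\|_*\le\bar q_k/\sigma$ and
\begin{align}
q_{i,k}^\top\Delta_{i,k}=y_{i,k}^\top(w_{i,k}-w_{i,k+1})+y_{i,k}^\top\beta_{i,k}+y_{i,k}^\top\omega_{i,k}.\label{eq:three}
\end{align}
We sum the three terms over $i$ and $k<n$, and bound them on $\Gcal$.

Since $w_{i,0}=0$, summation by parts gives
\[\sum_{k<n}y_{i,k}^\top(w_{i,k}-w_{i,k+1})=-y_{i,n-1}^\top w_{i,n}+\sum_{k=1}^{n-1}(y_{i,k}-y_{i,k-1})^\top w_{i,k}.\]
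The identity $\Sigma_k^{-1}-\Sigma_{k-1}^{-1}=\Sigma_k^{-1}(\Sigma_{k-1}-\Sigma_k)\Sigma_{k-1}^{-1}$, Lemma~\ref{lem:sample} and \eqref{eq:drift} imply
\[\|y_k-y_{k-1}\|_*\le\frac{\|q_k-q_{k-1}\|_*}\sigma+\frac{(M\tau\vartheta+2/K)\,\bar q_{k-1}}{\sigma^2}.\]
The first term of \eqref{eq:three} therefore contributes at most
\[\frac R\sigma\Big[\bar q_{n-1}+\sum_{k=1}^{n-1}\|q_k-q_{k-1}\|_*+\frac{M\tau\vartheta+2/K}\sigma\sum_{k<n}\bar q_k\Big]\]
in absolute value. The second contributes at most $\frac{4R}{\sigma K}\sum_k\bar q_k\le\frac R\sigma\cdot\frac4{\sigma K}\sum_k\bar q_k$.

For the third, let $X_k=\mathbf 1\{\max_i\|w_{i,k}\|\le R\}\sum_iy_{i,k}^\top\omega_{i,k}$. The indicator is $\Fcal_k$-measurable and equals $1$ on $\Gcal$. Thus $(X_k)$ is a martingale difference sequence with $|X_k|\le4R\bar q_k/\sigma$. By Azuma's inequality,
\[\Big|\sum_{k<n}X_k\Big|\le\frac{4R}\sigma\Big(2\iota\sum_{k<n}\bar q_k^2\Big)^{1/2},\]
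except with probability at most $2e^{-\iota}$. Adding the three bounds proves the lemma.\qed

\end{document}
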